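# Uniqueness in Law and Exact Linear Programs for Diffusions That Depend on Their Running Extrema

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diffusions in $\mathbb{R}^d$ whose coefficients depend on time, position and the running maxima of finitely many $C^{1,2}$ functions of time and position. The spatial gradients of these functions must be nonzero and point in pairwise different directions. They need not be linearly independent, so the maxima and minima of all coordinates may be used together. We prove that the martingale problem is well posed when the drift is bounded and measurable and the diffusion matrix is bounded, uniformly elliptic and merely continuous. This extends the theorem of Stroock and Varadhan to these singular processes in every dimension. Under the same assumptions, the feasible points of the linear program for optimal stopping are exactly the occupation measures of randomized stopping rules for one strong Markov process, and the forward equation determines the joint law of the position and the extrema. Uniqueness can fail for a single maximum if the gradient is allowed to vanish, and it can fail for countably many maxima.

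**Key Words.** running maximum, singular processes, martingale problem, uniqueness in law, optimal stopping, linear programming, lookback option.

**MSC 2020 Classifications.** 60H10, 60J60, 60G40, 90C05.

## 1 Introduction

Lookback contracts, and volatility models that react to past highs and lows, lead to equations of the form

$$dX(t)=b(t,X(t),Y(t))\,dt+\sigma(t,X(t),Y(t))\,dW(t),\qquad Y_i(t)=y_i\vee\max_{r\le t}\varphi_i(r,X(r)), \tag{1}$$

where $X$ takes values in $\mathbb{R}^d$ and $i=1,\dots,m$. Each $Y_i$ grows only on a null set of times, so $(X,Y)$ is a singular process in the sense of Helmes and Stockbridge [13]. Extending [8], those authors expressed optimal stopping of singular processes as a linear program over occupation measures and used it to price lookback options.

Their existence theorem attaches *some* solution of the martingale problem to each feasible point. The program therefore optimizes over all solutions as well as over all stopping rules, and it is uniqueness that ties its value to one given process. In the examples of [13] the coefficients do not involve $Y$, and uniqueness is classical. When they do involve $Y$, the classical theory does not apply, because $Y$ has no noise of its own. The same question arises from the theorem of Brunick and Shreve [6], which mimics an Itô process and its maximum by a weak solution of (1) without asserting that this solution is unique or Markov.

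This paper proves uniqueness in law for (1) when $\sigma\sigma^T$ is bounded, uniformly elliptic and continuous, $b$ is bounded and measurable, and the gradients of the $\varphi_i$ are nonzero with pairwise different directions. No modulus of continuity is required, just as in the theorem of Stroock and Varadhan [19] for $m=0$.

The closest earlier result is that of Frikha and Li [12], who treat $d=m=1$ with a Hölder continuous diffusion coefficient by the parametrix method. In higher dimensions, the coupling method of Kulik and Scheutzow [16] handles general dependence on the past when the Hölder exponent of $\sigma$ exceeds $1/2$. Brunick [5] obtained uniqueness under mere continuity for a different kind of memory, which includes running integrals. To our knowledge the present theorem is new even for $d=m=1$ when the coefficients depend on time.

A single maximum can be handled by an $L^p$ estimate. The main difficulty is that several maxima may be renewed at the same instant. For two positively correlated Brownian motions such instants are cone times, and they do occur [7]. The gaps $Y_i-\varphi_i$ then visit the corner of an orthant. Their covariance is variable, and it is degenerate when $m>d$, so the theory of Taylor and Williams [20] does not cover them.

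We compare the largest and the smallest resolvent over all solutions. If they differ, the difference is maximal at a corner point. It must fall off from there at a rate governed by an exponent $\alpha<1$, which describes how hard it is to escape the corner. We show that both resolvents are Hölder continuous at that point with an exponent larger than $\alpha$, a contradiction. The argument borrows contraction across scales from Bass and Pardoux [4] and from [20], relaxed limits from Barles and Perthame [2], and a choice of blow-up scales from Serra [18].

Section 2 formulates the problem and states the main theorem. Sections 3 and 4 prove it. Section 5 treats the linear program, and Section 6 gives the counterexamples.

## 2 Stochastic Formulation

### 2.1 Formulation of the martingale problem

Let $\varphi_1,\dots,\varphi_m\in C^{1,2}(\mathbb{R}\times\mathbb{R}^d)$. The symbol $\nabla$ always denotes the gradient in $x$. The state space is

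$$E=\{\xi=(s,x,y)\in\mathbb{R}\times\mathbb{R}^d\times\mathbb{R}^m:\ y_i\ge\varphi_i(s,x)\text{ for all }i\}.$$

We call $z_i=y_i-\varphi_i(s,x)$ the $i$th *gap* and $F_i=\{\xi\in E:z_i=0\}$ the $i$th *face*. Given $\xi\in E$ and a continuous path $X$ with $X(0)=x$, put

$$Y_i(t)=y_i\vee\max_{r\le t}\varphi_i(s+r,X(r)),\qquad \Xi(t)=(s+t,X(t),Y(t)), \tag{2}$$

and let $Z(t)$ be the vector of gaps of $\Xi(t)$. A continuous adapted process $X$ is a *solution from $\xi$* if $X(0)=x$ and $X(t)-\int_0^t b(\Xi(r))\,dr$ is a local martingale with quadratic variation $\int_0^t a(\Xi(r))\,dr$. We also call $\Xi$ a solution. The absolutely continuous and singular generators are

$$Af=\partial_sf+b\cdot\nabla f+\tfrac12\operatorname{tr}(a\nabla^2f),\qquad B_if=\partial_{y_i}f .$$

For $f\in C_c^\infty(\mathbb{R}^{1+d+m})$, Itô's formula shows that

$$f(\Xi(t))-\int_0^tAf(\Xi(r))\,dr-\sum_i\int_0^tB_if(\Xi(r))\,dY_i(r) \tag{3}$$

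is a martingale.

### 2.2 Conditions on the data

**Condition 2.1**

i) *$b:E\to\mathbb{R}^d$ is bounded and Borel measurable.*

ii) *$a$ is a continuous function on $E$ whose values are symmetric matrices with eigenvalues in $[\Lambda^{-1},\Lambda]$, for some $\Lambda\ge1$.*

iii) *At every $(s,x)$ the vectors $\nabla\varphi_i$ are nonzero, and the unit vectors $\nabla\varphi_i/|\nabla\varphi_i|$ are pairwise distinct.*

**Example 2.2** *Highs and lows of several assets.* Let $X$ be a vector of log prices. One may use together all the functions $\pm x_j$, all the spreads $x_j-x_l$ with $j\ne l$ and, if $d\geq 2$, the index $\log\sum_je^{x_j}$. The natural initial value $y_i=\varphi_i(s,x)$ lies on every face at once.

**Example 2.3** *Linear functionals.* Existence and uniqueness for any finite family of nonzero linear functions of $x$ reduce to the case in which iii) holds. Indeed, the maxima belonging to positive multiples of $v\cdot x$ are continuous functions of the single process $\max_{r\le t}v\cdot X(r)$.

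**Theorem 2.4** *Assume Condition 2.1. For every $\xi\in E$ there is a solution from $\xi$, and its law $P_\xi$ is unique. The process $\Xi$ is strong Markov. If $b$ is continuous, then $\xi\mapsto P_\xi$ is weakly continuous.*

### 2.3 Standard tools

After any time $t$, the path of $\Xi$ is obtained from $\Xi(t)$ and the future of $X$ by the same rule (2). Also, $\Xi$ depends continuously on $\xi$ and $X$. The arguments of [19, Chapter 6] therefore give the following facts.

**(S1)** Conditioning a solution on the past at a bounded stopping time $\tau$ gives a solution from $\Xi(\tau)$. A stopped solution can be continued by any measurable family of solutions.

**(S2)** If the law of $\Xi(t)$ is unique for every $t$ and every starting point, then solutions are unique in law. A measurable family of unique solutions is strong Markov.

**(S3)** If $b$ is continuous, solutions exist. Solutions from $\xi_n\to\xi$ are then tight, and their limits are solutions from $\xi$.

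**(S4)** Say that *local uniqueness holds at* a point if it has an open neighborhood $O$ such that, for each $\xi\in O$, all solutions from $\xi$ agree in law until they leave $O$. If local uniqueness holds at all points of an open set, then solutions agree in law until they leave any open set whose closure is a compact subset of it.

By Girsanov's theorem, a bounded drift can be added or removed. In view of (S2)–(S4), Theorem 2.4 follows once local uniqueness is proved at every point.

We also use three estimates for a continuous martingale $X$ in $\mathbb{R}^d$ such that $d\langle X\rangle/dt$ has eigenvalues in $[\Lambda^{-1},\Lambda]$. Here $|G|$ denotes Lebesgue measure.

**(K1)** (Support theorem [3, Section I.8].) If a path $\gamma$ on $[0,1]$ is $L$-Lipschitz and $\gamma(0)=X(0)$, then $\mathbb{P}(\sup_{t\le1}|X(t)-\gamma(t)|<\varepsilon)\ge c(d,\Lambda,L,\varepsilon)>0$.

**(K2)** (Krylov [14, Chapter 2].) For $p\ge d+1$ and $r>0$,
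$$\mathbb{E}\int_0^{r^2}|f(t,X(t))|\,dt\le C(d,\Lambda,p)\,r^{2-(d+2)/p}\|f\|_{L^p(\mathbb{R}^{1+d})}.$$

**(K3)** (Krylov and Safonov [15].) Suppose $|X(0)|\le1$, and let $G\subset[1,T]\times\{|x|\le1\}$ be compact with $|G|\ge\eta$. Then $(t,X(t))$ hits $G$ before $|X|$ reaches $2$ with probability at least $c(d,\Lambda,T,\eta)>0$.

Finally, we use the identity of Azéma and Yor [1]: for bounded Borel $\kappa$,

$$\kappa(Y_i(t))Z_i(t)=\kappa(y_i)z_i+\int_0^t\kappa(Y_i)\,dZ_i . \tag{4}$$

For smooth $\kappa$ this is Itô's formula, since $Z_i\,dY_i=0$. The general case follows by a monotone class argument.

## 3 A Single Maximum

**Proposition 3.1** *Under Condition 2.1, local uniqueness holds at every point that lies on at most one face.*

*Proof.* Near a given point, the maxima whose faces do not contain the point remain constant and may be treated as parameters. If the point lies on no face, the result is therefore [19, Theorem 7.2.1].

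If it lies on one face, take a positive multiple of the corresponding $\varphi_i$ as the first space coordinate. Choose the other coordinates linear, so that the new diffusion matrix equals $I$ at the point. Remove the drift and extend the diffusion matrix from a small neighborhood. By (S1), it suffices to prove uniqueness when

$$m=1,\qquad \varphi_1=x_1,\qquad b=0,\qquad |a-I|\le\varepsilon,$$

for a small $\varepsilon=\varepsilon(d)\le1/2$. The law is unique until the face is hit. By (S1) and (S2), we need only identify the law of $\Xi(t)$ for a starting point on the face, and we may take that point to be $0$. Fix $T>0$ and $p=d+3$, and put $\mu(f)=\mathbb{E}\int_0^Tf(\Xi(t))\,dt$.

*Step 1: $\mu(f)\le C\|f\|_p$ for $f\ge0$.* Put $\kappa(y)=\|f(\cdot,\cdot,y)\|_p$ and $\gamma=2-(d+2)/p>1$. Consider the process from a stopping time at which $Z=h$ and $Y=y$, until $Z$ returns to $0$ or time $T$ is reached. During this period $Y$ is constant and $Z$ is a martingale.

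The level $r_j=2^jh$ is reached with probability at most $2^{-j}$. After that, $Z$ leaves $(0,2r_j)$ during each time interval of length $r_j^2$ with conditional probability bounded below. By (K2), the expected integral of $f$ over the whole period is at most

$$C\sum_{j\ge0}2^{-j}(r_j\wedge\sqrt T)^\gamma\,\kappa(y)\le C_T\,h\,\kappa(y).$$

Let $\sigma_1<\sigma_2<\cdots$ be the times at which successive excursions of $Z$ from $0$ first reach $h$. Apply (4) on each of the intervals during which $Z$ passes from $0$ to $h$, stopped at $T$. Summing, and truncating $\kappa$ if necessary, we obtain

$$h\,\mathbb{E}\sum_l\kappa(Y(\sigma_l))1_{\{\sigma_l\le T\}}\le\mathbb{E}\int_0^T\kappa(Y)\,dY=\int_0^\infty\kappa(y)\,\mathbb{P}(Y(T)>y)\,dy\le C\|f\|_p .$$

Hence $\mu(f1_{\{z\ge h\}})\le C\|f\|_p$, with $C$ independent of $h$. The occupation times formula gives $\mu(z=0)=0$, so the claim follows on letting $h\to0$.

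*Step 2: an estimate for $a=I$.* Write $x=(x_1,x')$ and use the coordinates $(s,z,x',y)$, where $z=y-x_1$. Let $\pi_t$ be the Brownian transition density in $\mathbb{R}^d$. For $f\in C_c^\infty(\{0<s<T,\ z>0\})$ set $Gf=G_1f+G_2f$, where

$$G_1f=\iiint[\pi_t(z-\zeta,x'-x'')-\pi_t(z+\zeta,x'-x'')]\,f(s+t,\zeta,x'',y)\,d\zeta\,dx''\,dt,$$

$$G_2f=-2\iiint\!\!\int\partial_1\pi_t(z+\zeta+l,x'-x'')\,f(s+t,\zeta,x'',y+l)\,dl\,d\zeta\,dx''\,dt .$$

The variables $t,\zeta,l$ run over $(0,\infty)$. By the reflection principle, $Gf$ is the potential of $f$ for Brownian motion and its maximum.

The function $Gf$ is smooth with bounded derivatives on $\{s\ge0,\ z\ge0\}$ and vanishes for $s\ge T$. For fixed $y$ it satisfies $(\partial_s+\frac12\Delta)Gf=-f$. In the present coordinates $B_1=\partial_y+\partial_z$. This operator turns the integrand of $G_2f$ into its derivative in $l$, and at $z=0$ the resulting boundary term cancels $B_1G_1f$. Thus $B_1Gf=0$ on the face.

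We claim that

$$\|\nabla^2Gf\|_p\le C(d)\|f\|_p . \tag{5}$$

For $G_1$ this is the parabolic Calderón–Zygmund inequality [19, Appendix], applied for each $y$ to the odd extension of $f$. For $G_2$, scaling gives $\iint|\nabla^3\pi_t(r,x')|\,dx'\,dt=Cr^{-2}$ for $r>0$. Take $L^p$ norms in $(s,x',y)$ only. Minkowski's inequality yields

$$\|\nabla^2G_2f(z,\cdot)\|_p\le C\int_0^\infty\!\!\int_0^\infty\frac{\|f(\zeta,\cdot)\|_p}{(z+\zeta+l)^2}\,dl\,d\zeta=C\int_0^\infty\frac{\|f(\zeta,\cdot)\|_p}{z+\zeta}\,d\zeta .$$

Hilbert's integral inequality now gives (5).

*Step 3: comparison.* By Itô's formula,

$$\mu(f)=Gf(0)+\tfrac12\,\mu\big(\operatorname{tr}((a-I)\nabla^2Gf)\big).$$

Let $\mu$ and $\mu'$ belong to two solutions. By Step 1 they have densities in the dual space $L^{p'}$. The last identity and (5) give $\|\mu-\mu'\|_{p'}\le C(d)\,\varepsilon\,\|\mu-\mu'\|_{p'}$, so $\mu=\mu'$ if $\varepsilon$ is small. Time is one of the coordinates and the paths are continuous, so the laws of $\Xi(t)$ agree. $\square$

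## 4 Several Maxima

### 4.1 Reduction and the frozen process

Call the data *reduced* if Condition 2.1 holds, $b=0$, and

$$|\varphi_i(s,x)-\varphi_i(s',x')|\le\Lambda\,(|s-s'|^{1/2}+|x-x'|). \tag{6}$$

**Lemma 4.1** *Suppose uniqueness holds for all reduced data with $k$ maxima. Then, for any data satisfying Condition 2.1, local uniqueness holds at every point that lies on exactly $k$ faces.*

*Proof.* Let the point be $(s_0,x_0,y_0)$. Treat the other maxima as parameters and remove the drift. Let $\ell_i(x)$ be the affine approximation of $\varphi_i(s_0,\cdot)$ at $x_0$. Replace $\varphi_i$ by $\ell_i+\chi\,(\varphi_i-\ell_i)$, where $\chi$ is a smooth cutoff around $(s_0,x_0)$ at scale $r^2$ in time and $r$ in space.

The new gradients converge uniformly to $\nabla\ell_i$ as $r\to0$. For small $r$, Condition 2.1 iii) therefore holds, and so does (6) with some $\Lambda$. Extend $a$ continuously from a small closed neighborhood, keeping its bounds. A solution stopped on leaving that neighborhood can be continued to a solution for these reduced data. $\square$

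For the rest of this section the data are reduced and $m=k\ge2$. We use the coordinates $\xi=(s,x,z)$, in which $E=\mathbb{R}\times\mathbb{R}^d\times[0,\infty)^k$ for all data. The change from $y$ to $z$ preserves Lebesgue measure. Put

$$\rho(\xi)=\max_i|z_i|,\qquad \Sigma=\{\rho=0\},\qquad \|\xi\|=|s|^{1/2}\vee|x|\vee\rho(\xi),$$

$$\mathcal{B}_r=\{\xi\in E:\|\xi\|\le r\},\qquad r\circ\xi=(r^2s,rx,rz).$$

Fix $\Lambda$, a matrix $a^0$ as in Condition 2.1, and distinct unit vectors $v_1,\dots,v_k$. Constants below may depend on these. A *flattening sequence* is a sequence of reduced data $(a^n,\varphi^n)$, all with the constant $\Lambda$, such that locally uniformly

$$a^n\to a^0,\qquad \varphi_i^n\to v_i\cdot x,\qquad \partial_s\varphi^n_i\to0,\qquad \nabla^2\varphi_i^n\to0 .$$

This notion is preserved by translations along $\Sigma$ and by the dilations $r\circ$, with the corresponding Brownian scaling. The *frozen process* is

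$$X(t)=x+W(t),\qquad Z_i(t)=\Big(z_i\vee\max_{r\le t}v_i\cdot W(r)\Big)-v_i\cdot W(t), \tag{7}$$

where $W$ is a Brownian motion with covariance $a^0$. The martingale central limit theorem, (2) and (6) give the following.

**(C)** Let $\Xi^n$ be any solutions from $\xi_n\to\xi$ along a flattening sequence. Then $\Xi^n$ converges in law to the frozen process $\Xi$ from $\xi$, and all moments of $\sup_{t\le T}\|\Xi^n(t)\|$ are bounded in $n$. If $\tau_n$ are uniformly bounded stopping times and $(\Xi^n,\tau_n)$ converges in law to $(\Xi,\tau)$, then $W$ is a Brownian motion in a filtration for which $\tau$ is a stopping time.

For the frozen process, let $T_0$ be the hitting time of $\Sigma$, and for $R>0$ let $T_R$ be the first time that $\rho\ge R$. Put $g_R(\xi)=\mathbb{P}_\xi(T_R<T_0)$, which depends only on $z$. Let $q(R)$ be its value at $z=(1,\dots,1)$, and define

$$\alpha=\liminf_{R\to\infty}\frac{-\log q(R)}{\log R}.$$

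**Lemma 4.2**

(a) *The function $g_R$ is lower semicontinuous. For $r\le R$ we have $g_R\le g_r\,q(R/r)$ on $\{\rho\le r\}$, and $g_R\ge q(R/r)$ on $\{\min_iz_i\ge r\}$.*

(b) *If $\rho(\xi)\le r$, then*
$$\mathbb{E}_\xi\sup_{t\le T_0\wedge T_r}\|\Xi(t)-\xi\|^2\le Cr^2g_r(\xi),\qquad \mathbb{E}_\xi\sup_{t\le T_r}\|\Xi(t)-\xi\|^2\le Cr^2 .$$

(c) *$0\le\alpha<1$.*

*Proof.* (a) A gap that reaches $R$ exceeds $R$ immediately afterwards. So $\{T_R<T_0\}$ agrees almost surely with an open set of paths, which gives lower semicontinuity. By (7), $Z(t)$ is nondecreasing in $z$, and hence so is $g_R$. The two inequalities follow from this, scaling and the strong Markov property.

(b) The process $Z_1(t)^2-(v_1\cdot a^0v_1)\,t$ is a martingale. Hence $\mathbb{E}(T_0\wedge T_r)\le\Lambda r^2g_r(\xi)$ and $\mathbb{E}T_r\le\Lambda r^2$. Now use $\|\Xi(t)-\xi\|\le\sqrt t\vee2\max_{t'\le t}|W(t')|$ and Doob's inequality.

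(c) Suppose $\rho(\xi)=z_j=1$, and choose $i\ne j$. Moving $x$ in the direction $v_i-v_j$ increases $v_i\cdot x$ and decreases $v_j\cdot x$. It therefore raises $Y_i$ after a bounded distance, while $Z_j$ stays at least $1$. By (K1) there are $K_0>1$ and $c>0$ such that

$$\mathbb{E}_\xi\sum_i\big(Y_i(T_0\wedge T_{K_0})-y_i\big)\ge c\qquad\text{whenever }\rho(\xi)=1.$$

Let $V=\sum_iZ_i$. Then $V-\sum_iY_i$ is a martingale, and $V\le k\rho$. Starting from $z=(1,\dots,1)$, scaling and the strong Markov property give

$$kK_0^l\,q(K_0^l)\ge\mathbb{E}V(T_0\wedge T_{K_0^l})\ge k(1+c/k)^l,\qquad l=1,2,\dots$$

Thus $\alpha<1$. $\square$

### 4.2 Hitting sets of positive measure

The next lemma extends (K3) to the whole state, including the maxima.

**Lemma 4.3** *For each $K\ge2$ there are a compact set $Q\subset\{\min_iz_i\ge3\}$ with $|Q|>0$, a compact set $\mathcal{C}$ with $Q\subset\mathcal{C}\subset E\setminus\Sigma$, and $c>0$, with the following property. For every flattening sequence and all large $n$, any solution from a point of $\mathcal{B}_K\cap\{\rho=2\}$ hits any given compact $G\subset Q$ with $|G|\ge|Q|/3$, before leaving $\mathcal{C}$, with probability at least $c$.*

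*Proof.* In this proof we use the coordinates $(s,x,y)$. Choose $\gamma\in(0,1)$ with $v_i\cdot v_j\le\gamma$ for all $i\ne j$, and put $\eta=6^{-k}$. A large number $N$ will be fixed in Step 2. All events below take place in a fixed bounded region, on which $\varphi_i^n-v_i\cdot x$ is uniformly small for large $n$.

*Step 1: moving the faces apart.* A *tour of radius $r$* goes from $x$ to $x+rv_i$ and back, for $i=1,\dots,k$ in turn. For the frozen data it replaces each gap $z_i$ by $z_i\vee r$.

Begin with a tour of radius $1$. During it $\rho\ge1$, and afterwards all gaps are at least $1$. Next suppose all gaps are at least $r$, and make a tour of radius at most $r/\sqrt\gamma$. While the path is on the $i$th ray, every other gap is at least $(1-\sqrt\gamma)r$. Since $k\ge2$, finitely many tours make all gaps equal to $N$ while keeping $\rho\ge1-\sqrt\gamma$. Finally, move straight to the origin, and run the whole path in unit time.

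By (K1), with probability bounded below the solution keeps $\rho\ge(1-\sqrt\gamma)/2$ and arrives at time $1$ in a state with $|x|\le1$ and $|y_i-N|\le K+1$ for all $i$.

*Step 2: prescribing one maximum.* Let $J=[N+K+2,\,N+K+5]$. Call a state *central* if $|x|\le1$ and every $y_j$ lies in $[N-K-1,\,N+K+5]$. Suppose the process is in a central state with $y_i\le N+K+1$, and let $H\subset J$ be a Borel set with $|H|\ge\eta$. We show that, with probability bounded below, it reaches in bounded time a central state with $y_i\in H$ and the other maxima unchanged.

First follow the segment to $(N-K-4)v_i$ in unit time, staying within distance $1/2$ of it. No face is touched. Measure time from the end of this move. Let $\sigma$ be the first time that $Y_i=\max J$, or $|X-X(0)|=L$, or $t=T$. Call the outcome *bad* if $Y_i(\sigma)<\max J$.

For large $n$, $Y_i$ reaches $\max J$ before $v_i\cdot(X-X(0))$ reaches $2K+11$. The martingale $v_i\cdot X$ has quadratic variation at least $t/\Lambda$. So we can choose $T$ and then $L$, independently of $N$, such that a bad outcome has probability at most $\eta/8$. Now fix $N\ge K+6$ with

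$$\gamma N+L+1\le N-K-3 .$$

Then all gaps other than the $i$th stay at least $1$ up to time $\sigma$.

Let $\tau$ be the first time that $Y_i\in H$ and $Z_i\ge1$, and put $p=\mathbb{P}(\tau\le\sigma)$. The process $Y_i$ starts outside $H$ and is locally constant where $Z_i>0$. Hence $1_H(Y_i)Z_i\le1$ on $[0,\tau]$, and $Y_i(\tau)\in H$ if $\tau$ is finite. The drift of $\varphi_i^n(s+t,X(t))$ tends to zero uniformly, so (4) gives

$$\mathbb{E}\big[(1_H(Y_i)Z_i)(\tau\wedge\sigma)\big]=\mathbb{E}\int_0^{\tau\wedge\sigma}1_H(Y_i)\,dY_i+o(1),$$

uniformly in $H$. If $\sigma<\tau$ and the outcome is not bad, then $Z_i(\sigma)=0$ and the integral equals $|H|$. Therefore

$$p+\eta/8\ge\eta\,(1-p-\eta/8)+o(1),$$

and $p\ge\eta/4$ for large $n$.

On $\{\tau\le\sigma\}$ all gaps are at least $1$ at time $\tau$. The convex set $\{x:v_j\cdot x\le Y_j(\tau)-3/4\text{ for all }j\}$ then contains both $X(\tau)$ and $0$. By (K1), with probability bounded below the process returns to $\{|x|\le1\}$ in unit time, with all gaps staying above $1/8$. The whole step takes time at most $T+2$.

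*Step 3: the target.* Put $s_1=K^2+2+k(T+2)$ and

$$Q'=[s_1,s_1+1]\times\{|x|\le1\}\times J^k .$$

Let $Q$ be the set of $(s,x,z)$ such that $s\in[s_1,s_1+1]$, $|x|\le1$ and each $z_i+v_i\cdot x$ lies in the middle third of $J$. For large $n$, in the coordinates $(s,x,y)$, the set $G$ lies in $Q'$ and has relative measure at least $3^{-k-1}$ there.

Suppose a set has relative measure at least $\theta$ in a product. Then the values of one coordinate whose sections have relative measure at least $\theta/2$ form a set of relative measure at least $\theta/2$. Apply this to $y_1,\dots,y_k$ in turn, each time using Step 2 to place $Y_i$ in the resulting set $H$. Each of these sets has measure at least $3\cdot2^{-k}3^{-k-1}=\eta$.

We arrive, with $s\le s_1-1$, in a central state whose section of $G$ has relative measure at least $2^{-k}3^{-k-1}$. No face is touched while $|X|\le2$, so (K3) completes the argument. Throughout, $\Xi$ has stayed bounded and $\rho$ has stayed bounded away from zero, which defines $\mathcal{C}$. $\square$

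**Corollary 4.4** *There are a compact set $Q\subset\{\min_iz_i\ge3\}$ of positive measure and constants $K_1>\max_Q\|\xi\|$ and $c_1\in(0,1)$ such that the following holds. Let $\Xi^n$ be solutions from $\xi_n\to\xi\in\mathcal{B}_1$ along a flattening sequence, and let $G_n\subset Q$ be compact with $|G_n|\ge|Q|/3$.*

(a) *The lower limit of the probability of hitting $G_n$ before $\|\Xi^n\|$ reaches $K_1$ is at least $c_1$.*

(b) *If $\xi\notin\Sigma$ and $\varepsilon>0$ is small enough, the lower limit of the probability of hitting $G_n$ before $\|\Xi^n\|$ reaches $K_1$ and before $\rho$ falls to $\varepsilon$ is at least $c_1g_3(\xi)$.*

*Proof.* Consider the open set of paths on which $\rho>2$ at some time, while $\|\Xi\|<K$ and $\rho>\varepsilon$ up to that time. By Lemma 4.2(b), we can fix $K$ independently of $\xi$ so that its frozen probability is at least $g_3(\xi)/2$ for small $\varepsilon$. We can also arrange that the probability is at least $1/2$ when the requirement $\rho>\varepsilon$ is dropped. By (C), these bounds pass to the lower limits. Such paths cross $\mathcal{B}_K\cap\{\rho=2\}$, and Lemma 4.3 applies from there. $\square$

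### 4.3 A compactness theorem

Define $\delta>0$ by $K_1^{-\delta}=1-c_1/2$.

**Proposition 4.5** *Let $0<\beta<1\wedge(\alpha+\delta)$, and let a flattening sequence be given. Let $u_n$ be Borel functions with $|u_n(\xi)|\le2(1\vee\|\xi\|)^\beta$, and let $\eta_n\to0$. Suppose that from each $\xi$ some solution for the $n$th data satisfies*

$$|\mathbb{E}u_n(\Xi^n(\tau))-u_n(\xi)|\le\eta_n\,\mathbb{E}\tau \tag{8}$$

*for all bounded stopping times $\tau$ of its natural filtration. Then a subsequence of $u_n$ converges locally uniformly to a constant.*

The functions $u_n$ need not be continuous. Away from the faces the maxima do not move, so there is no local smoothing in $y$. The proof has to exclude oscillation in $y$ by a global argument.

*Proof.* By the compactness theorem for $\Gamma$-convergence [9, Theorem 8.5], applied to $u_n$ and $-u_n$, we may pass to a subsequence with the following property. There are a lower semicontinuous $u_*$ and an upper semicontinuous $u^*$ such that

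$$u_*(\xi)\le\liminf u_n(\xi_n)\le\limsup u_n(\xi_n)\le u^*(\xi)\qquad\text{whenever }\xi_n\to\xi,$$

and each of $u_*(\xi)$ and $u^*(\xi)$ equals $\lim u_n(\xi_n)$ for some sequence $\xi_n\to\xi$. Put $D=u^*-u_*\ge0$.

*Step 1: mean value inequalities.* For the frozen process and any bounded stopping time $\tau$, in any filtration for which $W$ is a Brownian motion,

$$u^*(\xi)\le\mathbb{E}_\xi u^*(\Xi(\tau)),\qquad u_*(\xi)\ge\mathbb{E}_\xi u_*(\Xi(\tau)). \tag{9}$$

For constant $\tau$ this follows from (8), (C) and Fatou's lemma. The Markov property extends it to stopping times with finitely many values. Approximation from above and semicontinuity give the general case.

*Step 2: a contraction.* Let $\xi\in\mathcal{B}_1$ and $\kappa\ge0$. We consider two cases:

- (a) $\psi\equiv\kappa$ and $p=c_1$;
- (b) $\xi\notin\Sigma$, $\psi=\kappa g_R$ with $R>K_1$, and $p=c_1g_3(\xi)$.

In either case we claim that

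$$D\le\psi\ \text{ on }\mathcal{B}_{K_1}\quad\Longrightarrow\quad D(\xi)\le\psi(\xi)-\tfrac p2\min_Q\psi . \tag{10}$$

On $Q$, the upper semicontinuous function $u^*-\psi/2$ lies below the lower semicontinuous function $u_*+\psi/2$. By Hahn's insertion theorem there is a continuous $\theta$ between them. For infinitely many $n$ the set $\{u_n\ge\theta\}$ fills at least half of $Q$, or else the same is true of $\{u_n\le\theta\}$. Changing all signs if necessary, assume the former. For these $n$ choose compact sets $G_n\subset Q\cap\{u_n\ge\theta\}$ with $|G_n|\ge|Q|/3$.

Take $\xi_n\to\xi$ with $u_n(\xi_n)\to u_*(\xi)$, and take solutions from $\xi_n$ that satisfy (8). Let $\tau_n$ be the first time that $\Xi^n$ hits $G_n$, or $\|\Xi^n\|$ reaches $K_1$, or, in case (b), $\rho$ falls to the level $\varepsilon<\rho(\xi)$ of Corollary 4.4. These times are uniformly bounded, because time is a coordinate. Along a subsequence,

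$$\big(\Xi^n,\ \tau_n,\ u_n(\Xi^n(\tau_n)),\ 1_{G_n}(\Xi^n(\tau_n))\big)\Rightarrow(\Xi,\tau,U,\chi).$$

Then $\mathbb{E}U=u_*(\xi)$, $U\ge u_*(\Xi(\tau))$ and $\mathbb{P}(\chi=1)\ge p$. On $\{\chi=1\}$ we have $\Xi(\tau)\in Q$ and $U\ge\theta(\Xi(\tau))$. By (9),

$$D(\xi)\le\mathbb{E}\big[u^*(\Xi(\tau))-U\big]\le\mathbb{E}\psi(\Xi(\tau))-\tfrac12\mathbb{E}\big[\chi\,\psi(\Xi(\tau))\big].$$

In both cases $\mathbb{E}\psi(\Xi(\tau))=\psi(\xi)$. In case (b) this is the strong Markov property, since $\tau<T_0\wedge T_R$. This proves (10). The same argument applies after a translation along $\Sigma$ and a dilation.

*Step 3: $D=0$.* Apply case (a) on balls shrinking to a point $\xi\in\Sigma$. Upper semicontinuity gives $D(\xi)\le(1-c_1/2)D(\xi)$. Thus $D=0$ on $\Sigma$.

Let $R\ge1$. Start from a point of $\mathcal{B}_R$ and use (9) at the earlier of $T_0\wedge T_R$ and the time when $\|\Xi\|$ reaches $2R$. Paths stopped on $\Sigma$ contribute nothing. By Lemma 4.2(b), the others have probability at most $Cg_R$. Hence

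$$D\le CR^\beta g_R\quad\text{on }\mathcal{B}_R. \tag{11}$$

Now suppose that $D\le\kappa g_R$ on $\mathcal{B}_{K_1r}$, where $K_1r<R$. All gaps are at least $3r$ on $r\circ Q$. Case (b) at scale $r$ and both inequalities of Lemma 4.2(a) give, on $\mathcal{B}_r$,

$$D\le\kappa g_R-\tfrac12c_1\kappa\,g_{3r}\,q(R/3r)\le(1-c_1/2)\,\kappa g_R .$$

Iterating from (11), we find for fixed $r$ and large $R$ that

$$D\le CR^\beta(r/R)^\delta\,q(R/r)\quad\text{on }\mathcal{B}_r .$$

Since $q(R)\le R^{-\alpha+o(1)}$ and $\beta<\alpha+\delta$, the right side tends to $0$ as $R\to\infty$.

*Step 4: the limit is constant.* We now know that $u_n$ converges locally uniformly to the continuous function $u=u_*=u^*$. By (9), $u(\xi)=\mathbb{E}_\xi u(\Xi(t))$.

Let $\xi$ and $\xi'$ differ only in their gaps, and drive both frozen processes by the same $W$. By (7) they agree at time $t$ unless $\max_{r\le t}v_i\cdot W(r)<z_i\vee z_i'$ for some $i$. That event has probability $O(t^{-1/2})$. For $\beta<\beta_1<1$, Hölder's inequality gives

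$$|u(\xi)-u(\xi')|\le Ct^{\beta/2}\,t^{-\beta_1/2}\to0\qquad\text{as }t\to\infty .$$

So $u=u(s,x)$, and $u(s,x)=\mathbb{E}u(t,x+W(t-s))$ for $t>s$. Differentiating the Gaussian kernel shows that $\nabla u$ and $\partial_su$ at a fixed point are $O(t^{(\beta-1)/2})$. Both therefore vanish. $\square$

### 4.4 Proof of Theorem 2.4

By Proposition 3.1 and Lemma 4.1, it suffices to prove uniqueness for reduced data with $k\ge2$ maxima. We use induction on $k$. The same two results then give local uniqueness at every point outside $\Sigma$.

Fix $f\in C_c(E)$. Let $u^+(\xi)$ and $u^-(\xi)$ be the maximum and the minimum of

$$\mathbb{E}\int_0^\infty e^{-t}f(\Xi(t))\,dt$$

over all solutions from $\xi$. By (S3) both are attained, $u^+$ is upper semicontinuous and $u^-$ is lower semicontinuous. Extremal solutions can be chosen measurably [19, Section 12.1]. By (S1), an extremal solution for $u=u^\pm$ therefore satisfies

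$$u(\xi)=\mathbb{E}\Big[\int_0^\tau e^{-t}f(\Xi(t))\,dt+e^{-\tau}u(\Xi(\tau))\Big] \tag{12}$$

for every bounded stopping time $\tau$. In particular,

$$|\mathbb{E}u(\Xi(\tau))-u(\xi)|\le2\|f\|_\infty\,\mathbb{E}\tau . \tag{13}$$

By (S2) it is enough to show that $w=u^+-u^-$ vanishes, since $f$ may depend on time.

The function $w$ is nonnegative and upper semicontinuous. It also tends to zero at infinity. Indeed, the support of $f$ cannot be reached if $s$ or some $y_i$ is large. It is reached late if $s$ is very negative, and with small probability if $s$ is bounded and $|x|$ is large. So $w$ attains its maximum $M$. Suppose $M>0$, and put $h=M-w$.

Let $\tau$ be the exit time from a neighborhood of $\xi$ whose closure is a compact subset of $E\setminus\Sigma$. By (S4), all solutions agree in law up to $\tau$. So (12) gives $w(\xi)=\mathbb{E}[e^{-\tau}w(\Xi(\tau))]$, and therefore

$$h(\xi)>0,\qquad h(\xi)\ge\mathbb{E}h(\Xi(\tau)). \tag{14}$$

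The maximum is thus attained on $\Sigma$. Translate the maximum point to $0$. Multiply each $\varphi_i$ and $y_i$ by a positive constant so that $v_i=\nabla\varphi_i(0,0)$ is a unit vector, enlarging $\Lambda$ if necessary, and put $a^0=a(0)$. The rescaled data

$$a(r\circ\xi),\qquad r^{-1}\varphi_i(r^2s,rx)$$

form a flattening sequence along any $r\to0$. By Lemma 4.2(c) we can choose

$$\alpha<\beta'<\beta<1\wedge(\alpha+\delta).$$

*An upper bound for $h$.* Let $u=u^\pm$ and $\omega(r)=\sup_{\mathcal{B}_r}|u-u(0)|$. Suppose that $\omega(r)/r^\beta$ is unbounded. Choose $r_n\ge1/n$ with

$$\frac{\omega(r_n)}{r_n^\beta}\ge\frac12\sup_{r\ge1/n}\frac{\omega(r)}{r^\beta}.$$

These ratios tend to infinity, and $r_n\to0$ because $u$ is bounded. The functions $u_n(\xi)=(u(r_n\circ\xi)-u(0))/\omega(r_n)$ satisfy

$$|u_n(\xi)|\le2(1\vee\|\xi\|)^\beta,\qquad u_n(0)=0,\qquad \sup_{\mathcal{B}_1}|u_n|=1 .$$

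By (13) they satisfy (8) with $\eta_n=2\|f\|_\infty r_n^2/\omega(r_n)\to0$. This contradicts Proposition 4.5. Hence $\omega(r)\le Cr^\beta$ for both $u^+$ and $u^-$. Since $h(0)=0$,

$$h(\xi)\le C\|\xi\|^\beta . \tag{15}$$

*A lower bound for $h$.* Let $\Gamma=\mathcal{B}_K\cap\{\rho=1\}$. For $R\ge2$, consider the open set of paths on which $\rho>R$ at some time, while $\rho>0$ and $\|\Xi\|<KR$ up to that time. By Lemma 4.2(b), we can fix $K$ independently of $R$ so that its frozen probability from any $\xi\in\Gamma$ is at least $g_{2R}(\xi)/2$.

Apply Lemma 4.3 to the frozen process with $G=Q$, and rescale. From $\{\rho=1\}$, the process reaches $\{\min_iz_i\ge1\}$ before $\Sigma$ with probability at least some $c>0$. So $g_{2R}\ge c\,q(2R)$ on $\Gamma$. By the definition of $\alpha$, we can fix $R$ with $c\,q(2R)/2>R^{-\beta'}$.

By (C) and the compactness of $\Gamma$, there is $r_0>0$ such that the following holds for $r\le r_0$. Every solution from $r\circ\Gamma$ reaches $(Rr)\circ\Gamma$, before it meets $\Sigma$ and before $\|\Xi\|$ reaches $KRr$, with probability at least $R^{-\beta'}$.

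Let $\underline h(r)$ be the minimum of $h$ on $r\circ\Gamma$. It is positive, by (14) and lower semicontinuity. Apply (14) at the exit time from $\{\varepsilon<\rho<Rr,\ \|\xi\|<KRr\}$, and let $\varepsilon\to0$. This gives $\underline h(r)\ge R^{-\beta'}\underline h(Rr)$ for $r\le r_0$, and so

$$\underline h(r_0R^{-j})\ge R^{-j\beta'}\,\underline h(r_0),\qquad j=1,2,\dots$$

Since $\beta'<\beta$, this contradicts (15). Thus $w=0$. $\square$

## 5 LP Reformulation

Fix $\xi_0=(s_0,x_0,y_0)\in E$ and a continuous reward $g\ge0$ on $E$. For instance, if $X$ consists of log prices and $Y_j$ is the maximum of $X_j$, then $g=e^{-\lambda s}\sum_j(e^{y_j}-e^{x_j})$ describes a perpetual lookback put on several assets. The linear program of [13] takes the form

$$\begin{array}{ll}\text{Max.}&\displaystyle\int g\,d\nu\\[2mm] \text{S.t.}&\displaystyle\int f\,d\nu=f(\xi_0)+\int Af\,d\mu_0+\sum_{i=1}^m\int B_if\,d\mu_i\qquad\forall f\in C_c^\infty,\end{array} \tag{16}$$

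where $\nu$ is a probability measure on $E$, $\mu_0$ is a finite measure on $E$, and $\mu_i$ is a finite measure on $F_i$.

A *stopping rule* is a finite stopping time for the augmented natural filtration of $X$ under $P_{\xi_0}$. A *randomized stopping rule* is $\tau_U$, where $(\tau_u)_{0<u<1}$ is a measurable family of stopping rules and $U$ is uniform and independent of $X$.

**Theorem 5.1** *Assume Condition 2.1. The measures $(\nu,\mu_0,\dots,\mu_m)$ are feasible for (16) if and only if there is a randomized stopping rule $\tau$ with $\mathbb{E}[\tau+\sum_iY_i(\tau)]<\infty$ such that $\nu$ is the law of $\Xi(\tau)$ and*

$$\mu_0(G)=\mathbb{E}\int_0^\tau1_G(\Xi)\,dt,\qquad \mu_i(G)=\mathbb{E}\int_0^\tau1_G(\Xi)\,dY_i . \tag{17}$$

*The supremum in (16) equals the supremum of $\mathbb{E}g(\Xi(\tau))$ over stopping rules.*

That each feasible point comes from some stopped solution is the content of [13, Theorem 2.4], which rests on [17]. We include a short proof for the present setting, since we need the solution to be continuous and to satisfy (2).

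We use the superposition principle [11, Theorem 2.6], [21, Theorem 2.5]. It states that if probability measures $\tilde m_r$ solve a Fokker–Planck equation with bounded Borel coefficients in the sense of distributions, with a given initial law, then the corresponding martingale problem has a continuous solution with that initial law whose law at time $r$ is $\tilde m_r$ for almost every $r$.

*Proof.* Sufficiency follows from (3) and optional sampling. Conversely, let a feasible point be given. Put $\mu=\sum_{i=0}^m\mu_i$. Choose densities $\eta_i=d\mu_i/d\mu$ that sum to $1$, with $\eta_i=0$ off $F_i$ for $i\ge1$. Define

$$\mathcal{G}=\eta_0A+\sum_{i\ge1}\eta_iB_i,\qquad c(\xi)=s-s_0+\sum_i(y_i-y_{0,i}).$$

The function $c$ adds regular and singular time, and $\mathcal{G}c=1$. By a cutoff argument, the constraint in (16) also holds for $\gamma(c)f$, where $\gamma\in C_c^\infty(\mathbb{R})$ and $f$ is smooth and bounded with bounded derivatives. This gives

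$$\int\gamma(c)f\,d\nu=\gamma(0)f(\xi_0)+\int\big[\gamma'(c)f+\gamma(c)\mathcal{G}f\big]\,d\mu . \tag{18}$$

Taking $f=1$ shows that the image of $\mu$ under $c$ has density $1_{\{r\ge0\}}-\nu(c\le r)$. Hence $\nu(c<0)=0$, and $\mu=\int_0^\infty m_r\,dr$, where $m_r$ is carried by $\{c=r\}$ and has mass $\nu(c>r)$. The measures

$$\tilde m_r=m_r+\nu(\,\cdot\cap\{c<r\})$$

are probability measures for almost every $r$. By (18), they solve the Fokker–Planck equation for the operator $1_{\{c=r\}}\mathcal{G}$ with initial law $\delta_{\xi_0}$. Let $\hat\Xi=(\hat S,\hat X,\hat Y)$ be the process given by the superposition principle. By continuity it stays in $E$.

We have $c(\hat\Xi(r))=\int_0^r1_{\{c(\hat\Xi(r'))=r'\}}\,dr'$, so $r-c(\hat\Xi(r))$ is nondecreasing. Let $\theta$ be the infimum of the times at which it is positive. The process has generator $\mathcal{G}$ before $\theta$ and is constant afterwards. Its marginals show that $\theta<\infty$, that $\hat\Xi(\theta)$ has law $\nu$, and that its expected occupation measure up to $\theta$ is $\mu$.

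Before $\theta$ we have $d\hat S=\eta_0\,dr$ and $d\hat Y_i=\eta_i\,dr$. Moreover, $\hat X-\int b\,d\hat S$ is a martingale with quadratic variation $\int a\,d\hat S$. Since $\hat Y_i$ increases only on $F_i$, it equals $y_{0,i}\vee\max\varphi_i(\hat S,\hat X)$. On an interval where $\hat S$ is constant, $\hat X$ is constant, and hence so are $\hat Y$ and $c(\hat\Xi)$. It follows that $\hat S$ is strictly increasing on $[0,\theta]$.

Using $\hat S-s_0$ as the new time gives a solution from $\xi_0$ stopped at $\tau=\hat S(\theta)-s_0$, and (17) holds. Continue this solution beyond $\tau$. By Theorem 2.4 it has law $P_{\xi_0}$, and by (S1) it is Markov with respect to the larger filtration for which $\tau$ is a stopping time.

The process $\mathbb{P}(\tau\le t\mid X)$ is therefore adapted to the augmented filtration of $X$. Let $\tau_u$ be the first time its right-continuous version is at least $u$. Then $(X,\tau_U)$ has the same law as $(X,\tau)$, which proves necessity.

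Every feasible value is now an average of values of stopping rules. Conversely, any stopping rule gives a feasible point once it is truncated at the exit time from a bounded set. Fatou's lemma shows that the two suprema agree. $\square$

**Corollary 5.2** *Assume Condition 2.1, and let $T>0$.*

(a) *The program (16) has at most one feasible point with $\nu$ carried by $\{s=s_0+T\}$. For such a point, $\nu$ is the law of $\Xi(T)$.*

(b) *Let $X'$ be an Itô process from $x_0$ with drift $b'$ and diffusion matrix $a'$, and define $\Xi'$ by (2). Suppose that $\mathbb{E}[\int_0^T(|b'|+|a'|)\,dt+|Y'(T)|]<\infty$, and that for almost every $t$*
$$\mathbb{E}[b'(t)\mid\Xi'(t)]=b(\Xi'(t)),\qquad \mathbb{E}[a'(t)\mid\Xi'(t)]=a(\Xi'(t)).$$
*Then $\Xi'(T)$ has the same law as the strong Markov process $\Xi$ at time $T$.*

*Proof.* In (a), the rule given by Theorem 5.1 must equal $T$. In (b), Itô's formula shows that the measures of $\Xi'$ up to time $T$ are feasible, so (a) applies. $\square$

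Part (a) is uniqueness for the forward equation. In part (b), the existence of a mimicking solution goes back to [6]. The new conclusion is that it is unique and strong Markov.

## 6 Failure of Uniqueness

Theorem 2.4 does not extend to arbitrary continuous dependence on the past, even within the class (1). The examples below pass one bit of information forward from time $0+$, in the spirit of Tsirelson's equation [22]. The bit is stored in the fine structure of the position, an effect related to the singular transition laws of Fabes and Kenig [10].

**Proposition 6.1** *Uniqueness in law can fail with $b=0$, $a$ continuous and $I\le a\le2I$ in each of the following cases.*

(a) *$d=m=1$, and $\varphi_1$ is $C^\infty$ but its gradient is allowed to vanish.*

(b) *$d=2$, there are countably many $C^\infty$ functions $\varphi_j$ satisfying Condition 2.1 iii), and $a$ is continuous for the product topology.*

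*Proof.* *Writing a bit.* Fix $j\ge1$ and put $h(x)=(1-\cos2\pi x)/(2j)$. Taken modulo $1$, the driftless diffusion with variance rate $1+h$ has invariant density proportional to $1/(1+h)$. Under this density $\cos2\pi x$ has a positive mean, which we call $7c$. For large $T$ and every starting point, $\mathbb{E}\cos2\pi X(T)$ is at least $6c$ for this diffusion and at most $c$ for Brownian motion. Multiply $h$ by a continuous cutoff in time that vanishes at $0$ and $T$, chosen so that the first bound remains at least $5c$.

Starting at time $2^{-j}$, run $N$ consecutive copies of this perturbation. The $l$th copy is scaled by $K^{-l}$ in space and by $K^{-2l}$ in time, where $K$ is a large integer. Call the result $h_j(s,x)\in[0,1/j]$. It is supported in a time interval $[2^{-j},r_j]$ with $r_j<2^{1-j}$. Put

$$\Phi_j(x)=N^{-1}\sum_{l=1}^N\cos(2\pi K^lx).$$

Suppose $X$ has variance rate $1+\iota h_j$ on this interval, where $\iota\in\{0,1\}$. Evaluate the $l$th cosine at the end of the $l$th copy. Given the past at the start of that copy, its mean is at least $5c$ if $\iota=1$ and at most $c$ if $\iota=0$. The motion remaining until time $r_j$ changes it by $O(\sqrt T/K)$ in $L^1$.

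By Chebyshev's inequality for martingale differences, we can take $N$ and $K$ so large that, with probability at least $1-2^{-j-3}$,

$$\Phi_j(X(r_j))\ge4c\ \text{ if }\iota=1,\qquad \Phi_j(X(r_j))\le2c\ \text{ if }\iota=0 .$$

Choose a smooth periodic $H_j$ with values in $[0,1]$, equal to $0$ where $\Phi_j\le5c/2$ and to $1$ where $\Phi_j\ge7c/2$.

*Recording the bit.* Start from $s=0$, $x=0$ and $y=\varphi(0,0)$. In case (a), let

$$\varphi_1(s,x)=\sum_jc_j\,\psi_j(s)\,(1+H_j(x)).$$

Here $\psi_j\ge0$ is a smooth bump with maximum $1$, supported in a very short interval just after $r_j$. The constants satisfy $0<2c_{j+1}<c_j$ and decrease fast enough to make $\varphi_1$ smooth. Let $\chi_j(y)$ be $y/c_j-1$, truncated to $[0,1]$.

In case (b), let $\varphi_j(s,x)=v_j\cdot x-\lambda_j(s-r_j)^2$ and $\chi_j(y)=H_j(y_j)$. Here the $v_j$ are distinct unit vectors very close to $(1,0)$, and the $\lambda_j$ are very large. With high probability, $Y_j(t)$ is then close to $X_1(r_j)$ for all $t\in[r_j,1]$, uniformly over martingales with diffusion matrix between $I$ and $2I$.

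In both cases the parameters can be chosen so that the following holds outside an event of probability $2^{-j-2}$. If $X_1$ has variance rate $1+\iota h_j$ on $[2^{-j},r_j]$, then $\chi_j(Y)=\iota$ on $[2^{1-j},r_{j-1}]$, where $r_0=1$. The premise may itself be random. On the event that it holds, $X_1$ coincides with the solution of the corresponding Lipschitz equation driven by the same Brownian motion, so the estimate above applies.

*Passing the bit on.* Define

$$a(s,x,y)=\Big(1+\sum_{j\ge1}h_j(s,x_1)\,\chi_{j+1}(y)\Big)I .$$

This function is continuous, because the $h_j$ have disjoint supports and $h_j\le1/j$. Fix $\iota$, and let $a_n$ be obtained by replacing $\chi_{j+1}$ with $\iota$ for all $j\ge n$. For any solution with coefficient $a_n$, the bit passes correctly through the stages $n,n-1,\dots,1$ with probability at least $3/4$.

Since $|a_n-a|\le1/n$, these solutions have weak limit points that solve the problem for $a$. The limits satisfy $\mathbb{E}\chi_1(Y(1))\le1/4$ when $\iota=0$, and $\mathbb{E}\chi_1(Y(1))\ge3/4$ when $\iota=1$. $\square$

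We do not know whether Theorem 2.4 remains true for nonlinear or time-dependent $\varphi_i$ when two nonzero gradients are allowed to point in the same direction.
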